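# The Gamma Law for Random Interpolators is Universal on Well-Conditioned Data with a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Theisen, Klusowski and Mahoney proposed studying the whole distribution of test errors among interpolating classifiers, and derived it in one model. When all pairs of samples have the same correlation, $n$ times the test error is asymptotically Gamma distributed. We ask whether this law is an artifact of that symmetry, and show that it is not. For any feature map and any data with a margin and a Gram matrix bounded below, it holds at all sample sizes outside a set of vanishing logarithmic density. The shape parameter is the number of bits by which the second half of the training set shrinks the version space. The margin can be replaced by a polynomial lower bound on the volume of the version space. In this general form, neither the exceptional set nor the Gram matrix condition can be dropped. The proof shows that well-conditioned Gaussian orthant probabilities which decay at most polynomially must follow an exact local power law at most scales. For a fixed signal distribution in high-dimensional Gaussian noise there are no exceptional sample sizes, and the shape is the squared ratio of noise level to margin.

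## 1 Introduction

An over-parameterized model can fit its training set in many ways. Most generalization results describe either one of these fits, such as the max-margin solution [HK26], or the worst fit in some family [LS25]. Theisen, Klusowski and Mahoney [TKM21] considered instead the distribution of test errors over all fits. They found it exactly when every pair of signed, normalized feature vectors has inner product $\rho$. For fixed $\rho$, the error of a uniformly random interpolator behaves like $U/n$, where $U$ is Gamma distributed with shape $(1-\rho)/\rho$ and scale one.

Their calculation uses equicorrelation to reduce everything to a one-dimensional integral, so it does not reveal whether the answer means anything for other data. Chen and El Alaoui [CE26] point out that the condition fails even for Gaussian mixtures. They prove a large deviation principle for two Gaussian models at constant signal-to-noise ratio, where the error concentrates at a positive constant. For general data, the error of a random interpolator can be bounded through the volume of the version space [HKS94, McA99, BFY21]. These bounds do not identify a limit law.

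There is a classical reason to expect one. If the prior mass of classifiers with error below $\varepsilon$ behaves like $\varepsilon^\kappa$, the annealed approximation [SST92, AFS92] reweights it by $e^{-n\varepsilon}$ and produces a Gamma density. Singular learning theory derives such power laws for analytic models of fixed dimension [Wat09]. With arbitrary data and more parameters than samples, however, both the power law and the annealed approximation need justification.

In this paper we show that convexity forces the power law. Our main findings are the following.

1. **The Gamma law is universal.** It holds at almost every sample size for well-conditioned data whose version space shrinks at most polynomially. No model for the data is needed.
2. **One number determines the distribution.** The shape is the logarithm of a ratio of two volumes defined by the training set. In Gaussian mixtures it is an explicit function of the margin.
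3. **Equicorrelation is extremal.** The conditioning bounds the shape from below, the margin bounds its average from above, and the two bounds meet in the model of [TKM21].

Section 2 fixes notation and assumptions. Section 3 gives the general theorem and examples showing its limits. Section 4 treats Gaussian mixtures, and Section 5 lists open directions. Proofs are in the appendix.

## 2 Test Errors and Orthant Probabilities

### 2.1 Notation and Setup

Consider classifiers $\mathbf x\mapsto\operatorname{sign}(w^\top\phi(\mathbf x))$ for an arbitrary nonvanishing feature map $\phi$ into $\mathbb R^N$. Let $\mathbb P$ be the standard Gaussian measure on $w$, which induces the uniform measure on directions. We use $\Pr$ and $\mathbb E$ for all other randomness.

The data $(\mathbf x_i,y_i)_{i\le M}$ are exchangeable. The two main cases are an i.i.d. sample and a fixed dataset in random order. Put
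$$z_i=\frac{y_i\phi(\mathbf x_i)}{\|\phi(\mathbf x_i)\|},\qquad G=(z_i^\top z_j)_{i,j\le M},\qquad \zeta_i=w^\top z_i .$$
The training set $S_n$ consists of the first $n$ points. Its version space and the volume of that space are
$$\mathsf{VS}(S_n)=\{w:\zeta_1\ge0,\dots,\zeta_n\ge0\},\qquad Z_n=\mathbb P(\mathsf{VS}(S_n)).$$
Let $\mathcal E_m(w)$ be the error rate on the remaining $m=M-n$ points. For i.i.d. data, let $\mathcal E(w)$ be the population error.

**Definition 1.** The test error distributions of [TKM21] are
$$R_{n,m}(\varepsilon)=\mathbb P(\mathcal E_m\le\varepsilon\mid \mathsf{VS}(S_n)),\qquad R_n(\varepsilon)=\mathbb P(\mathcal E\le\varepsilon\mid \mathsf{VS}(S_n)).$$
We define the *local exponent* of the training set as
$$\kappa_n=\log_2\big(Z_{\lfloor n/2\rfloor}/Z_n\big).$$

We write $\Gamma_\kappa$ for the Gamma CDF with shape $\kappa$ and scale one. The standard normal density and CDF are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$.

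### 2.2 Assumptions

We consider any sequence of problems, with windows of sample sizes $[n_0,M]$ such that $n_0\ge1$ and $\ell=\log(M/n_0)\to\infty$. The feature map, the dimension and the law of the data may all change along the sequence.

Fix $\lambda\in(0,1)$ and $C<\infty$. We assume that there is a permutation-invariant event $\Omega$, with $\Pr(\Omega)\to1$, such that:

- **(A1) Conditioning.** $G\succeq\lambda I$ on $\Omega$.
- **(A2) Polynomial volume.** $\mathbb E[\log(Z_{n_0}/Z_M)\mid\Omega]\le C\ell$.

Assumption (A1) is a quantitative form of over-parameterization. Assumption (A2) places us in the regime of errors of order $1/n$, and it follows from a margin (Corollary 1).

To formalize "almost every sample size", draw $s$ uniformly from $[\log n_0,\log M]$, independently of the data, and set
$$n=n(s)=\lfloor e^s\rfloor .$$
In Section 3 and its proofs, limits and $o(1)$ terms are in probability, and *tight* means bounded in probability. By Markov's inequality, such a limit holds uniformly over all deterministic $n$ outside a set of vanishing logarithmic density in the window.

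## 3 Characterizing the Distribution of Test Errors for General Data

**Theorem 1.** *Assume (A1) and (A2). Then $\kappa_n$ is tight, $\kappa_n\ge\lambda/(1-\lambda)-o(1)$, and*
$$\sup_{t\ge0}\big|R_{n,m}(t/n)-\Gamma_{\kappa_n}(t)\big|\to0 .$$
*For i.i.d. data the same holds for $R_n$, and there are nonrandom numbers $\bar\kappa_j$ with $\kappa_n-\bar\kappa_n\to0$.*

Since the sequence of problems is arbitrary, the convergence is uniform over datasets and feature maps. The theorem rests on the following statement about Gaussian orthant probabilities, which takes the place of the explicit formula in [TKM21, Lemma 1].

**Lemma 1.** *Assume (A1) and (A2). Then $\kappa_n$ is tight, $\kappa_n\ge\lambda/(1-\lambda)-o(1)$, and for every fixed $r\ge0$,*
$$Z_{n(s+r)}/Z_{n(s)}=e^{-r\kappa_n}+o(1).$$

Thus a crude polynomial bound improves itself to an exact local power law. There are two ideas in the proof.

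First, at most scales every training point lies far from the decision boundary of the posterior mean in an associated probit model. A nearby point would pull the mean in one direction over many later scales, whereas displacements over very different scales are almost orthogonal.

Second, far from the boundary a Gaussian tail is locally exponential. The Prékopa–Leindler inequality then makes $-\log Z_n$ asymptotically convex in $\log n$. Its increments are also asymptotically stationary, and a convex function with stationary increments is linear.

Logarithmic averaging is a familiar way to obtain dilation invariance (see [Tao16]). The use of stationarity to force exponential behavior is in the spirit of [RA05].

**Corollary 1.** *Assume (A1). Suppose that on $\Omega$ some unit vector $u$ satisfies $u^\top z_i\ge\gamma$ for all $i\le M$, where $\gamma\in(0,1)$ is fixed and $M\to\infty$. Then Theorem 1 holds with $n_0=1$, and*
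$$\kappa_n\ge\frac{\lambda}{1-\lambda}-o(1),\qquad \mathbb E[\kappa_n\mid\Omega]\le\frac{1-\gamma^2}{\gamma^2}+o(1).$$
*If all entries of $G$ are at least $\rho>0$, one may take $\gamma^2=\rho$.*

For equicorrelated data we can take $\lambda=1-\rho$ and $\gamma^2=\rho$. Both bounds then equal $(1-\rho)/\rho$, the shape found in [TKM21].

The proof also shows that different interpolators err on essentially disjoint sets.

**Corollary 2.** *Assume (A1) and (A2), with i.i.d. data. The majority vote of three independent random interpolators has population error $o(1/n)$. So does the center of mass of the version space. Each therefore outperforms all but a vanishing fraction of interpolators.*

The next two examples show that the qualifications in Theorem 1 are needed. In both, the $\mathbf e_j$ are orthonormal.

**Example 1: exceptional sample sizes exist.** Take a deterministic $n\to\infty$ and $M=n^2$. Define $\theta_0$ and $p$ by
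$$n\bar\Phi(\theta_0)=np\,\bar\Phi(\theta_0/2)=1,$$
so that $p=n^{-3/4+o(1)}$. Let $z_i=(c_i\mathbf e_0+\mathbf e_i)/\sqrt{1+c_i^2}$, where the $c_i$ are independent and equal $1/2$ with probability $p$ and $1$ otherwise. Then $G\succeq I/2$, and all entries of $G$ are at least $1/5$.

On the version space, $w_0$ has density proportional to $\varphi(w_0)\prod_{i\le n}\Phi(c_iw_0)$. Write $w_0=\theta_0+y/\theta_0$. Up to normalization, the density of $y$ converges pointwise to $\exp(-y-e^{-y}-e^{-y/4})$. By log-concavity it also converges in total variation. Since $m/n\to\infty$, it follows that $n\mathcal E_m$ converges in law to $e^{-y}+e^{-y/4}$. This limit has a density of order $x^3$ at zero and of order $e^{-x}$ at infinity, so it is not a Gamma law.

**Example 2: conditioning is needed.** Take $2^j$ copies of $\mathbf e_j$ for $0\le j<J$, in random order. Then $Z_M=2^{-J}=1/(M+1)$, so (A2) holds with $n_0=1$. An interpolator can err only on vectors that are absent from the training set. These form an expected fraction $O(1/n)$ of the test set. Hence the conditional law of $n\mathcal E_m$ is supported on an interval of tight length, whereas Gamma laws of positive shape have unbounded support.

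## 4 Linear Classification of Gaussian Mixtures

When the signal distribution is fixed, the exceptional set disappears and the shape is explicit. Take $\phi(\mathbf x)=\mathbf x\in\mathbb R^d$ and i.i.d. data with
$$y\mathbf x=h+\sigma g/\sqrt d,\qquad g\sim\mathcal N(0,I_d).$$
Here $\sigma>0$ and $k$ are fixed. The signal $h$ is independent of $g$ and has a fixed, compactly supported law on $\mathbb R^k\subset\mathbb R^d$. Let $\gamma$ be the distance from the origin to the convex hull of its support.

**Theorem 2.** *Suppose $\gamma>0$. As $n\to\infty$ with $d/\log n\to\infty$,*
$$\sup_{t\ge0}\big|R_n(t/n)-\Gamma_{\sigma^2/\gamma^2}(t)\big|\to0\quad\text{in probability.}$$

The limit depends on the signal only through its margin. It does not depend on $k$, on the mixture weights, or on the aspect ratio $n/d$.

For the isotropic two-component mixture simulated in [TKM21], with $\mathrm{SNR}^2/d$ fixed, the shape is $d/\mathrm{SNR}^2$. The equicorrelated prediction is therefore exact here, even when $n>d$ and the Gram matrix is singular. The resulting error scale $d/(n\,\mathrm{SNR}^2)$ agrees with the large-SNR limit of the typical error in [CE26].

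## 5 Discussion and Conclusion

The Gamma law of [TKM21] does not depend on equicorrelation. On well-conditioned data with a polynomially shrinking version space, one statistic of the training set describes the full error distribution at almost every scale. Our results concern errors of order $1/n$. They say nothing about the regime in which the typical error stays bounded away from zero. We close with two directions for further work.

**Rates.** Our proof gives no useful bound on how wide the window must be, because its almost-orthogonality step uses very widely separated scales. It would be interesting to know how many exceptional scales can actually occur.

**Beyond well-conditioned data.** Example 2 relies on repeated points, while Theorem 2 allows singular Gram matrices. We do not know whether (A1) can be weakened to a bound $G_{ij}\le1-\delta$ for $i\ne j$.

## References

[AC93] J. Albert and S. Chib. Bayesian analysis of binary and polychotomous response data. *JASA*, 1993.

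[AFS92] S. Amari, N. Fujita and S. Shinomoto. Four types of learning curves. *Neural Computation*, 1992.

[BFY21] J. Bernstein, A. Farhang and Y. Yue. Kernel interpolation as a Bayes point machine. arXiv:2110.04274.

[Caf00] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.

[CE26] A. Y. Chen and A. El Alaoui. How abundant are good interpolators? arXiv:2606.06469.

[HK26] S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845.

[HKS94] D. Haussler, M. Kearns and R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 1994.

[LS25] K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692.

[McA99] D. McAllester. Some PAC-Bayesian theorems. *Machine Learning*, 1999.

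[Pré73] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.

[RA05] A. Ruzmaikina and M. Aizenman. Characterization of invariant measures at the leading edge for competing particle systems. *Ann. Probab.*, 2005.

[SST92] H. S. Seung, H. Sompolinsky and N. Tishby. Statistical mechanics of learning from examples. *Phys. Rev. A*, 1992.

[Tao16] T. Tao. The logarithmically averaged Chowla and Elliott conjectures for two-point correlations. *Forum Math. Pi*, 2016.

[TKM21] R. Theisen, J. M. Klusowski and M. W. Mahoney. Good classifiers are abundant in the interpolating regime. *AISTATS*, 2021. arXiv:2006.12625.

[Wat09] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

## A Technical Results

### A.1 Proof of Lemma 1

Conditioning on $\Omega$ preserves exchangeability and changes probabilities by $o(1)$, so we assume that $\Omega$ is certain. Extend $n(\cdot)$ to the real line by setting it equal to $n_0$ left of the window and to $M$ right of it.

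For fixed $r$, the laws of $s$ and $s+r$ differ by at most $|r|/\ell$ in total variation. Anything proved in probability at $s$ therefore also holds at $s+r$. We call this *shifting*.

**Step 0: a probit representation.** We use the standard latent variable form of the probit model [AC93]. By (A1), $G/\lambda-I$ is the Gram matrix of vectors $v_1,\dots,v_M\in\mathbb R^M$, each of norm
$$b=\sqrt{(1-\lambda)/\lambda}.$$
After applying one independent random permutation to the data and the $v_i$ together, we may take them to be jointly exchangeable.

Let $\theta$ and $\xi$ be independent standard Gaussian vectors in $\mathbb R^M$, with density $\varphi_M$, and put $t_i=v_i^\top\theta$. Then $(\zeta_i)$ has the same law as $(\sqrt\lambda(t_i+\xi_i))$. Hence
$$Z_j=\int e^{-H_j}\varphi_M\,d\theta,\qquad H_j=\sum_{i\le j}\psi(t_i),\qquad \psi=-\log\Phi .$$
The function $\psi$ is positive, decreasing and convex. Let $\mu_j$ have density $e^{-H_j}\varphi_M/Z_j$ and mean $a_j$, and write $\mu(f)=\int f\,d\mu$. For $i>j$,
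$$\mathbb P(\zeta_i<0\mid\mathsf{VS}(S_j))=\mu_j(\bar\Phi(t_i)).\tag{1}$$

A probability measure $\mu$ with density $e^{-V}\varphi_M$, where $V$ is convex, is a $1$-Lipschitz image of the standard Gaussian [Caf00]. It therefore inherits Gaussian concentration and isoperimetry. If its mean is $a$, then for all $u$ and $T$,
$$\mu\big(e^{u^\top(\theta-a)}\big)\le e^{\|u\|^2/2},\qquad \operatorname{Var}_\mu(t_i)\le b^2,\tag{2}$$
$$\Phi^{-1}\big(\mu(t_i\le T+1)\big)\ge\Phi^{-1}\big(\mu(t_i\le T)\big)+1/b.\tag{3}$$
If a probability measure $\mu'\le K\mu$ has mean $a'$, then Jensen's inequality and (2) with $u=a'-a$ give
$$\|a'-a\|^2\le2\log K.\tag{4}$$
In particular, $\|a_{j'}-a_j\|^2\le2\log(Z_j/Z_{j'})$ for $j\le j'$.

**Step 1: consequences of (A2).** For $r\ge0$ put $\Delta(r)=\log(Z_{n(s)}/Z_{n(s+r)})$. Telescoping gives
$$\frac1\ell\,\mathbb E\int_{\mathbb R}\log\frac{Z_{n(x)}}{Z_{n(x+r)}}\,dx=\frac r\ell\,\mathbb E\log\frac{Z_{n_0}}{Z_M}\le Cr.\tag{5}$$
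Thus $\Delta(r)$ is tight. By shifting, so is $\kappa_n$.

Let $\epsilon_j=\mathbb E[1-Z_{j+1}/Z_j]$. Since $1-x\le-\log x$, we have $\sum_{n_0\le j<M}\epsilon_j\le C\ell$. For $i>j$, (1) and exchangeability give $\mathbb E\mu_j(\bar\Phi(t_i))=\epsilon_j$. For $i\le j$,
$$\mathbb E\mu_j(\bar\Phi(t_i))=\mathbb E\mu_j(\bar\Phi(t_j))\le\mathbb E\mu_{j-1}(\bar\Phi(t_j))=\epsilon_{j-1},$$
because $\mu_j$ is $\mu_{j-1}$ reweighted by an increasing function of $t_j$.

Set $B_j=j\max(\epsilon_{j-1},\epsilon_j)$. Using $\Pr(n=j)\le1/(j\ell)$, we obtain
$$\mathbb E\mu_j(\bar\Phi(t_i))\le B_j/j\quad(i\le M,\ n_0<j<M),\qquad \mathbb E\big[B_n\mathbb 1(n>n_0)\big]\le2C.\tag{6}$$

**Step 2: the margin of the mean diverges.** We claim that
$$\tau_n:=\min_{i\le n}v_i^\top a_n\to\infty.\tag{7}$$

Work in the Hilbert space of data-dependent functions $D:\mathbb R\to\mathbb R^M$ with norm
$$\|D\|_*^2=\ell^{-1}\,\mathbb E\int_{\mathbb R}\|D(x)\|^2dx.$$
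The translations $U_uD=D(\cdot+u)$ are unitary. For $r>0$ define
$$D_r(x)=\big(a_{n(x+r)}-a_{n(x)}\big)/\sqrt r .$$
By (4) and (5), $\|D_r\|_*^2\le2C$. Directly from the definition, for every positive integer $q$,
$$\frac1q\sum_{j=0}^{q-1}U_{jr}D_r=\frac{D_{qr}}{\sqrt q},\qquad U_uD_{r'}-D_{r'}=\sqrt{u/r'}\,\big(U_{r'}D_u-D_u\big).$$

If $r'\ge q^2r$ and $u\le qr$, the second expression has norm at most $2\sqrt{2C/q}$. Therefore
$$\langle D_r,D_{r'}\rangle_*=\frac1q\sum_{j=0}^{q-1}\langle U_{jr}D_r,U_{jr}D_{r'}\rangle_*\le\frac{\langle D_{qr},D_{r'}\rangle_*}{\sqrt q}+\frac{4C}{\sqrt q}\le\frac{6C}{\sqrt q}.$$
With $r_l=q^{2l}$ and $\bar D=q^{-1}\sum_{l=1}^qD_{r_l}$, it follows that
$$\mathbb E\|\bar D(s)\|^2\le\|\bar D\|_*^2\le8C/\sqrt q.\tag{8}$$

Now fix a large $r$ and put $n'=n(s+r)$. If $v_i^\top a_{n'}\le\sqrt r$, then (2) and Chebyshev's inequality give
$$\mu_{n'}(\bar\Phi(t_i))\ge\tfrac12\bar\Phi(\sqrt r+2b).$$
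When $s+r<\log M$ we have $n/n'\le2e^{-r}$. Markov's inequality, a union bound over $i\le n$, and (6) now yield
$$\Pr\Big(\min_{i\le n}v_i^\top a_{n'}\le\sqrt r\Big)\le\frac r\ell+\frac{8Ce^{-r}}{\bar\Phi(\sqrt r+2b)}\le\frac r\ell+e^{-r/4}.$$

Fix a large $q$. Outside an event of probability $qe^{-q^2/4}+o(1)$, we therefore have $v_i^\top a_{n(s+r_l)}>\sqrt{r_l}$ for all $i\le n$ and $l\le q$. Suppose that, in addition, $v_i^\top a_n\le q/2$ for some $i\le n$. Then $v_i^\top D_{r_l}(s)\ge1/2$ for every $l$, so $\|\bar D(s)\|\ge1/(2b)$. By (8),
$$\limsup\Pr(\tau_n\le q/2)\le qe^{-q^2/4}+32Cb^2/\sqrt q .$$
Letting $q\to\infty$ proves (7).

**Step 3: adding data multiplies the energy.** Fix $r\ge0$ and put $n'=n(s+r)$. We claim that, for $\theta\sim\mu_n$,
$$\min_{i\le n'}t_i\to\infty,\qquad H_{n'}\text{ is tight},\qquad H_{n'}-e^rH_n\to0.\tag{9}$$

By (4), (5), (7) and shifting,
$$\min_{i\le n'}v_i^\top a_n\ge\tau_{n'}-b\sqrt{2\Delta(r)}\to\infty.\tag{10}$$
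So for fixed $T$, (2) gives $\max_{i\le n'}\mu_n(t_i\le T)\to0$. Since $\Phi(y)/\Phi(y+1/b)\to0$ as $y\to-\infty$, inequality (3) gives
$$\sum_{i\le n'}\mu_n(t_i\le T)\le o(1)\sum_{i\le n'}\mu_n(t_i\le T+1)\le\frac{o(1)}{\bar\Phi(T+1)}\sum_{i\le n'}\mu_n(\bar\Phi(t_i)).$$
The last sum is tight by (6). This proves the first claim in (9). The second follows because $\psi\le2\bar\Phi$ on $[0,\infty)$.

For the third claim, first draw $\theta$ from $\mu_{n'}$. This measure is symmetric in $v_1,\dots,v_{n'}$. Given $s$, $\theta$ and the unordered collection of these vectors, their order is therefore uniform. So $H_n$ has conditional mean $(n/n')H_{n'}$ and conditional variance at most
$$\sum_{i\le n'}\psi(t_i)^2\le H_{n'}\max_{i\le n'}\psi(t_i).$$
This tends to zero, by shifting the case $r=0$ of the first two claims. Since $n'/n\to e^r$, the third claim holds under $\mu_{n'}$.

To transfer it to $\mu_n$, note that $d\mu_n/d\mu_{n'}\le e^{H_{n'}}$. For every event $E$ and constant $K$,
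$$\mu_n(E)\le e^K\mu_{n'}(E)+\mu_n(H_{n'}>K).$$
Tightness of $H_{n'}$ completes the proof of (9).

Define $\Lambda(r)=-\log\mu_n(e^{-(e^r-1)H_n})$. We have $Z_{n'}/Z_n=\mu_n(e^{-(H_{n'}-H_n)})$, and $\Delta(r)$ is tight. Hence (9) gives
$$\Delta(r)=\Lambda(r)+o(1).\tag{11}$$

**Step 4: convexity and stationarity.** Fix $0<\eta<r$. We first show that, for $T$ large enough and all $x_0,x_1\ge T$ with midpoint $\bar x$,
$$e^{r-\eta}\psi(\bar x)\le\tfrac12\big(\psi(x_0)+e^{2r}\psi(x_1)\big).\tag{12}$$
As $x\to\infty$, $\psi(x)$ is asymptotic to $\chi(x)=\varphi(x)/x$. This function satisfies
$$\chi(\bar x)\le e^{(x_0-x_1)^2/8}\sqrt{\chi(x_0)\chi(x_1)},\qquad \chi(\bar x)\le e^{-T|x_0-x_1|/2}\max\big(\chi(x_0),\chi(x_1)\big).$$
If $|x_0-x_1|\le T^{-1/2}$, the first bound and the AM–GM inequality give (12). Otherwise the second bound does.

The Prékopa–Leindler inequality [Pré73] states that nonnegative measurable functions with $f(\frac{\theta_0+\theta_1}2)^2\ge f_0(\theta_0)f_1(\theta_1)$ for all $\theta_0,\theta_1$ satisfy $(\int f)^2\ge\int f_0\int f_1$. Let $E=\{\min_{i\le n}t_i\ge T\}$. By (12) and log-concavity of $\varphi_M$, the inequality applies to
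$$f_0=\mathbb 1_E\,e^{-H_n}\varphi_M,\qquad f_1=\mathbb 1_E\,e^{-e^{2r}H_n}\varphi_M,\qquad f=e^{-e^{r-\eta}H_n}\varphi_M .$$
Dividing by $Z_n^2$ and using (9),
$$e^{-2\Lambda(r-\eta)}\ge\mu_n(E)\big(e^{-\Lambda(2r)}-\mu_n(E^c)\big)=e^{-\Lambda(2r)}-o(1).$$
As $\eta\to0$, $e^{-(e^{r-\eta}-1)x}$ converges to $e^{-(e^r-1)x}$ uniformly in $x\ge0$. Together with (11) and tightness, this gives
$$2\Delta(r)\le\Delta(2r)+o(1).$$

The consecutive increments $X=\Delta(r)$ and $X'=\Delta(2r)-\Delta(r)$ thus satisfy $X\le X'+o(1)$. By shifting, $\mathbb E[e^{-X}-e^{-X'}]\to0$. The integrand is bounded and its negative part tends to zero, so it tends to zero in $L^1$. Tightness gives $X-X'\to0$.

By shifting again, any two of the increments
$$\log\big(Z_{n(s+jr)}/Z_{n(s+(j+1)r)}\big),\qquad j\in\mathbb Z\text{ fixed},$$
differ by $o(1)$. Take $r=(\log2)/q$ for a positive integer $q$. With probability tending to one, the increments with $-q\le j<0$ sum to $\kappa_n\log2$. Each increment is therefore $r\kappa_n+o(1)$. This proves
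$$\Delta(r)=r\kappa_n+o(1)\tag{13}$$
for positive rational multiples of $\log2$. Monotonicity of $\Delta$ and tightness of $\kappa_n$ extend (13) to all $r\ge0$.

**Step 5: the lower bound on the shape.** Let $\tilde\mu$ have density proportional to $e^{-2H_n}\varphi_M$, and let $\tilde a$ be its mean. The function $\beta\mapsto\Lambda(\log\beta)$ is concave, with derivative $\tilde\mu(H_n)$ at $\beta=2$. By (11) and (13) it equals $\kappa_n\log\beta+o(1)$ at each $\beta\ge1$. Comparing the derivative with difference quotients gives
$$2\tilde\mu(H_n)=\kappa_n+o(1).$$

Integration by parts gives $\tilde a=2\sum_{i\le n}\tilde\mu(|\psi'(t_i)|)\,v_i$. By the Mills ratio bounds, $|\psi'(x)|\le(x_++c)\psi(x)$ on $\mathbb R$ for an absolute constant $c$. An increasing and a decreasing function of $t_i$ are negatively correlated, so (2) yields
$$\|\tilde a\|\le2b\sum_{i\le n}\tilde\mu\big((t_i)_++c\big)\,\tilde\mu(\psi(t_i))\le b\big(b\|\tilde a\|+b+c\big)\cdot2\tilde\mu(H_n).$$
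Finally, (4) and (7) give $\|\tilde a\|\ge\tau_n/b-\sqrt{2\Lambda(\log2)}\to\infty$. Hence
$$\kappa_n\ge b^{-2}-o(1)=\lambda/(1-\lambda)-o(1).\qquad\square$$

### A.2 Proof of Theorem 1

Fix $r>0$, and put $k=n(s+r)-n$ and $u=e^r-1$. Then $k\to\infty$, $k/n\to u$ and $k/m\to0$. Condition on $s$, on $S_n$ and on the unordered test set. The next $k$ points form a uniform subset of the test set, so the conditional expectation of $Z_{n+k}/Z_n$ is
$$\int\binom{m(1-\varepsilon)}{k}\binom mk^{-1}R_{n,m}(d\varepsilon).$$
The integrand lies between $(1-\varepsilon m/(m-k))_+^k$ and $(1-\varepsilon)^k$. It is therefore $e^{-un\varepsilon}+o(1)$, uniformly in $\varepsilon$.

The exponent $\kappa_n$ is determined by $S_n$, and the ratio $Z_{n+k}/Z_n$ lies in $[0,1]$. Lemma 1 thus gives
$$\int e^{-un\varepsilon}R_{n,m}(d\varepsilon)=(1+u)^{-\kappa_n}+o(1)\qquad\text{for every }u>0.$$
The leading term is the Laplace transform of $\Gamma_{\kappa_n}$.

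Fix $\delta>0$ and a compact set of shapes in $(0,\infty)$. By compactness and the continuity theorem for Laplace transforms, sufficiently close agreement at finitely many values of $u$ forces the CDFs to agree uniformly within $\delta$. Since $\kappa_n$ is tight and bounded away from zero, the claim for $R_{n,m}$ follows. For i.i.d. data, the same argument applies to
$$\mathbb E[Z_{n+k}/Z_n\mid s,S_n]=\int(1-\varepsilon)^kR_n(d\varepsilon).$$

It remains to show that the shape is asymptotically nonrandom for i.i.d. data. Define $Z'$, $H'$ and $\kappa'$ as $Z_n$, $H_n$ and $\kappa_n$, but using the points $n+1,\dots,2n$. Apply (9) with $r=\log2$. Up to one negligible term, $H_{n(s+r)}=H_n+H'$, so $H'-H_n\to0$ under $\mu_n$. Hence
$$Z'/Z_n=\mu_n(e^{H_n-H'})\ge1-o(1).$$
By symmetry, $Z'/Z_n\to1$. Lemma 1 and symmetry also give
$$Z_{2n}/Z_n=2^{-\kappa_n}+o(1),\qquad Z_{2n}/Z'=2^{-\kappa'}+o(1).$$
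So $\kappa_n-\kappa'\to0$. Under the unconditioned law and given $n$, these two variables are i.i.d. Each is therefore within $o(1)$ of their common median $\bar\kappa_n$. $\square$

### A.3 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Put $\kappa_0=(1-\gamma^2)/\gamma^2$. Each $z_i$ is a positive multiple of $u+u_i$, where $u_i\perp u$ and $\|u_i\|^2\le\kappa_0$. By a union bound,
$$\mathbb P\Big(\min_i w^\top u_i\ge-\sqrt{2\kappa_0\log(2M)}\Big)\ge\tfrac12 .$$
This event is independent of $w^\top u$, so
$$Z_M\ge\tfrac12\bar\Phi\Big(\sqrt{2\kappa_0\log(2M)}\Big)=M^{-\kappa_0-o(1)}.$$
This proves (A2). Telescoping gives $\int_0^{\log M}\kappa_{n(x)}\,dx\le\log(1/Z_M)$, which is the bound on the mean.

If all $G_{ij}\ge\rho$, the shortest vector $z$ in the convex hull of the $z_i$ has $\|z\|^2\ge\rho$. It satisfies $z^\top z_i\ge\|z\|^2$ for all $i$, so we may take $u=z/\|z\|$. $\square$

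*Proof of Corollary 2.* Consider the fresh points $n<i\le n(s+1)$, and let $p_i=\mu_n(\bar\Phi(t_i))$. By (6), $\sum_ip_i$ is tight. By (2) and (10), $\max_ip_i\to0$. By (1), the majority vote errs on one of these points with conditional probability at most $3\sum_ip_i^2\to0$.

The center of mass $\bar w$ of $\mathbb P(\cdot\mid\mathsf{VS}(S_n))$ satisfies $\bar w^\top z_i=\sqrt\lambda\,v_i^\top a_n$ for $i>n$. By (10), it too is correct on all the fresh points with probability tending to one.

Both classifiers are independent of these points, and with probability tending to one there are at least $n$ of them. So $\mathbb E(1-\mathcal E)^n\to1$ for each classifier, which means $n\mathcal E\to0$. The final claim follows from Theorem 1, since $\kappa_n$ is bounded away from zero. $\square$

### A.4 Proof of Theorem 2

Rescale so that $\sigma=1$, and take $w$ uniform on the sphere of radius $\sqrt d$. Its first $k$ coordinates $\theta$ have density
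$$p(\theta)=p(0)\,(1-\|\theta\|^2/d)_+^{(d-k-2)/2},\qquad p(0)\to(2\pi)^{-k/2}.$$
The test error is $\mathcal E(\theta)=\mathbb E\bar\Phi(h^\top\theta)$. Let $\theta_*$ be the unique shortest vector with $h^\top\theta_*\ge1$ almost surely. By the separation theorem, $\kappa:=\|\theta_*\|^2=\gamma^{-2}$. For fixed $\beta>0$ put
$$L=\sqrt{2\log n},\qquad A(\beta)=\int e^{-\beta n\mathcal E(\theta)}p(\theta)\,d\theta .$$

**Step 1: localization.** For each $\delta>0$, we have $n\mathcal E\to0$ uniformly on the unit ball around $(1+\delta)L\theta_*$. Since $L^2=o(d)$, this gives $A(\beta)\ge n^{-\kappa-o(1)}$.

Given $\eta>0$, there is $\delta\in(0,1)$ such that every $x$ with $\|x-\theta_*\|>\eta$ satisfies
$$\|x\|^2\ge\kappa+\delta\qquad\text{or}\qquad\Pr(h^\top x\le1-\delta)\ge\delta .$$
Otherwise a limit point as $\delta\to0$ would contradict the uniqueness of $\theta_*$.

Take $x=\theta/L$. The first alternative has prior mass at most $n^{-\kappa-\delta+o(1)}$. The second forces $n\mathcal E\ge n^\delta$ for large $n$. Hence, for some $\eta_n\to0$, the ball
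$$B=\{\theta:\|\theta/L-\theta_*\|\le\eta_n\}$$
carries a fraction $1-o(1)$ of $A(\beta)$, for every fixed $\beta$.

**Step 2: the annealed law.** Fix a real $r$ and put $\theta'=\theta+r\theta_*/L$. Uniformly over $\theta$ such that $\theta\in B$ or $\theta'\in B$,
$$\frac{p(\theta')}{p(\theta)}\to e^{-\kappa r},\qquad n\mathcal E(\theta')=(e^{-r}+o(1))\,n\mathcal E(\theta)+o(1).\tag{14}$$
The first relation holds because $\|\theta'\|^2-\|\theta\|^2\to2r\kappa$ and $\|\theta\|^2=o(d)$.

For the second, fix $\delta>0$. Signals with $h^\top\theta_*\ge1+\delta$ contribute $o(1)$ to both sides. For the other signals, $h^\top\theta=(1+O(\delta))L$, and the shift changes this by $(1+O(\delta))r/L$. By the Mills ratio, $\bar\Phi(h^\top\theta)$ is multiplied by $e^{-r}(1+O(\delta)+o(1))$. Letting $\delta\to0$ proves (14).

Change variables from $\theta'$ to $\theta$ in $A(\beta)$. By (14) and Step 1,
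$$\liminf\frac{A(\beta)}{A(1)}\ge e^{-\kappa r}\ \text{ if }\beta<e^r,\qquad \limsup\frac{A(\beta)}{A(1)}\le e^{-\kappa r}\ \text{ if }\beta>e^r .$$
Hence $A(\beta)/A(1)\to\beta^{-\kappa}$. Under the measure $\pi(dw)=e^{-n\mathcal E}\,\mathbb P(dw)/A(1)$, the variable $n\mathcal E$ therefore converges in law to $\Gamma_\kappa$.

**Step 3: a second moment bound.** Fix $t>0$, and put
$$E_t=\{w:\theta\in B,\ n\mathcal E\le t\},\qquad V_t=\mathbb P(E_t\cap\mathsf{VS}(S_n))/A(1).$$
On $E_t$ we have $(1-\mathcal E)^n=(1+o(1))e^{-n\mathcal E}$, so $\mathbb EV_t\to\Gamma_\kappa(t)$.

Let $J(w,w')$ be the probability that $w$ and $w'$ both misclassify a fresh point. Both interpolate with probability $(1-\mathcal E(w)-\mathcal E(w')+J)^n$, so
$$\mathbb EV_t^2\le\iint_{E_t\times E_t}e^{nJ}\,d\pi\,d\pi .$$
On this domain $nJ\le t$. If also $w^\top w'\le d/2$, then $\|w+w'\|^2\le3d$. A point misclassified by both is misclassified by $w+w'$, so in that case
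$$J\le\bar\Phi\big((2-o(1))L/\sqrt3\big)=n^{-4/3+o(1)}.$$

The remaining pairs have $\pi\otimes\pi$-measure $o(1)$. Indeed, the first $k$ coordinates contribute $O(L^2)=o(d)$ to $w^\top w'$, and the other coordinates point in independent uniform directions. Thus $\limsup\mathbb EV_t^2\le\Gamma_\kappa(t)^2$, and $V_t\to\Gamma_\kappa(t)$ in probability.

Finally, $\mathbb E\,\mathbb P(E\cap\mathsf{VS}(S_n))\le A(1)\pi(E)$ for every nonrandom set $E$. Taking $E=E_t^c$ and letting $t\to\infty$ shows that $Z_n/A(1)\to1$ in probability. Taking $E=\{\theta\notin B\}$ then gives
$$R_n(t/n)=V_t+o(1)\to\Gamma_\kappa(t).$$
The convergence is uniform in $t$ because $\Gamma_\kappa$ is a continuous CDF. $\square$
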